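# Separating feedback from latent dependence in joint models for grid point and response processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The times at which a longitudinal response is measured can be informative for two reasons: they may react to values already recorded, or they may share latent causes with the underlying curve. We let the intensity of the grid points be the product of an unknown function of the observed history and a latent process whose joint distribution with the curve is also unknown. Under continuity and tail conditions, we prove that the distribution of the curves is identified if the measurement noise has full support. Without such noise, identification can fail. For shared frailty models, and for the Gaussian model of Gervini and Baur with analytic components, we show that latent dependence generally identifies the whole model, including the feedback. We also give a uniformly consistent estimator of the mean curve and a rate-optimal estimator of the immediate effect of a recorded value on the intensity.

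## 1 Introduction

Longitudinal and functional data consist of noisy readings of $n$ curves,
$$y_{ij}=g_i(t_{ij})+\eta_{ij},\qquad j=1,\ldots,m_i,\quad i=1,\ldots,n,\tag{1}$$
from which one wants to learn the distribution of the curves. In observational studies the grid points $t_{ij}$, which we also call visits, are not under the analyst's control. Patients return when they are unwell, and bidders bid when an item looks cheap.

Gervini and Baur (2020) modeled such data as replications of a marked Cox process, with a latent intensity $\Lambda$ correlated with a latent curve $G$. In eBay auctions they found low prices to be strongly correlated with late bidding, and noted that their model could not tell whether low prices trigger the bids. Two explanations compete. Under *feedback*, people react to recorded values. Under *latent dependence*, unrecorded attributes drive both the visits and the curve. The two call for different bias corrections, so even the mean curve is in doubt when both may be present.

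We allow both, by giving the visits the intensity
$$\Lambda(t)\,f(t,H_{t-}),\tag{2}$$
where $H_{t-}$ is the record of earlier times and values. Neither $f$ nor the joint distribution of $(\Lambda,G)$ is specified. Our main result, Theorem 1, is that the data nevertheless determine the distribution of $G$, however small the expected number of visits. Measurement noise is what makes this possible: feedback reacts to the noise, whereas latent dependence does not. Theorems 2 and 3 go on to recover $f$ and the distribution of $\Lambda$, and Theorems 4 and 5 concern estimation.

Earlier work mostly treats one mechanism at a time. Feedback alone is handled by likelihood methods or inverse intensity weighting (Lipsitz et al., 2002; Lin et al., 2004). Latent dependence alone is handled by shared random effects (Liang et al., 2009; Weaver et al., 2023). The closest successor of Gervini and Baur's paper is Xu et al. (2024), which gives nonparametric theory for Gaussian marks and log-Gaussian intensities without feedback. Joint models with both mechanisms impose specific forms on them (Ryu et al., 2007). Otherwise, departures from pure feedback are regarded as untestable and explored by sensitivity analysis (Smith et al., 2024; Gao et al., 2026).

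The underlying difficulty is the old one of true versus apparent contagion (Feller, 1943). Econometric solutions use exogenous covariates (Elbers and Ridder, 1982), spells sharing a constant frailty (Honoré, 1993), Markov dynamics (Hu and Shum, 2012), or a parametric outcome model with constant heterogeneity (Bonhomme et al., 2025). Theorem 1 needs none of these. To our knowledge, it is the first identification result that leaves both factors of (2) nonparametric.

## 2 Latent variable model with feedback

Time runs over $[0,1]$. Marks take values in a subset of $\mathbb R$ with a fixed $\sigma$-finite measure $dy$, so binary and count responses are included.

Each subject has a latent pair $(\Lambda,Q)$. Here $\Lambda$ is a random function and $Q=(Q_t)$ is a random family of distributions, with jointly measurable densities $q_t(y)$. A measurement taken at time $t$ has distribution $Q_t$. Its mean, when it exists, is $G(t)$. In model (1), $q_t$ is the noise density shifted by $G(t)$, but the noise distribution may also vary with time and subject.

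A *history* is a finite sequence $h=((t_1,y_1),\ldots,(t_m,y_m))$ with increasing times. We write $h_{s-}$ for its part before time $s$, and $H_t$ for the observed history on $[0,t]$. Given $(\Lambda,Q)$ and the past, visits occur with intensity (2), and a visit at $t$ receives a mark drawn from $Q_t$. The data are $n$ independent copies of $H_1$. Taking $f\equiv1$ gives a marked Cox process. Taking $\Lambda\equiv1$ gives an *ignorable* model, also known as visiting at random.

We say that the model is *Gaussian* if its latent part is that of Gervini and Baur:
$$\log\Lambda(t)=\mu(t)+\mathbf u^T\phi(t),\qquad G(t)=\nu(t)+\mathbf v^T\psi(t),\qquad Q_t=N(G(t),\sigma^2).\tag{3}$$
Here $(\mathbf u,\mathbf v)$ is a finite-dimensional, zero-mean, possibly degenerate Normal vector, and $\sigma>0$. The functions $\mu,\nu,\psi$ are continuous and $\phi$ is Lipschitz. All of these are unknown, as are the dimensions.

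We make the following assumptions, where $\Lambda^*=\max_t\Lambda(t)$.

**A1** $\Lambda$ is positive and continuous. For every $y$, $q_t(y)$ is continuous in $t$, and $0<q_t(y)\le\bar q$ for a constant $\bar q$.

**A2** $f$ is positive and measurable. For each $R$, $\log f$ is bounded over all times and all histories with at most $R$ points and marks in $[-R,R]$. The number of visits is almost surely finite.

**A3** At least one of the following holds:

- (i) $E\exp(\epsilon\Lambda^*)<\infty$ for some $\epsilon>0$;
- (ii) $\Lambda^*/\min_t\Lambda(t)$ is bounded by a constant;
- (iii) the model is Gaussian.

Assumption A2 requires no smoothness or limited memory of $f$. Cases (i) and (ii) do not restrict the dependence between $\Lambda$ and $Q$. Case (iii) is listed separately because log-normal intensities generally satisfy neither (i) nor (ii).

For a history $h$ in $[0,t]$, let $F(h)=\prod_jf(t_j,h_{t_j-})$ and
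$$L_t(h)=\Big\{\prod_{j=1}^m\Lambda(t_j)q_{t_j}(y_j)\Big\}\exp\Big\{-\int_0^t\Lambda(s)f(s,h_{s-})\,ds\Big\}.\tag{4}$$
The density of $H_t$ is $p_t(h)=F(h)\,EL_t(h)$ (Daley and Vere-Jones, 2003, sec. 7.3). It is taken with respect to $\prod_j dt_j\,dy_j$, with unit mass at the empty history $\emptyset$. Conditional expectations of latent quantities given $H_t=h$ are
$$E_{t,h}\,\xi=E\{\xi L_t(h)\}/EL_t(h).$$

Two models are *equivalent* if they give $H_1$ the same distribution. Primes will refer to the second model.

## 3 Identification of the response process

**Theorem 1.** *Let two equivalent models satisfy A1–A3, not necessarily with the same case of A3. Then the process $Q$, and hence $G$, has the same distribution in both. Moreover, for every $t\in(0,1)$ and almost every $h$,*
$$\frac{E_{t,h}\{\Lambda(t)^z\xi\}}{E_{t,h}\{\Lambda(t)^z\}}=\frac{E'_{t,h}\{\Lambda(t)^z\xi\}}{E'_{t,h}\{\Lambda(t)^z\}}\tag{5}$$
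*for all $z\ge0$ and all bounded measurable functions $\xi$ of $(Q_s)_{s\ge t}$.*

Thus the mean, the covariance and the principal components of $G$ are identified whenever they exist. Taking $z=0$ in (5) identifies subject-specific forecasts of the curve. Differentiating at $z=0$ identifies
$$\operatorname{cov}\{\log\Lambda(t),G(s)\mid H_t\},\qquad s\ge t,$$
when both variables are square integrable.

All proofs are in the Appendix, but the idea is short. Consider $k$ visits in rapid succession after time $t$. In the limit, the density of their marks is
$$(\text{a function of }y_1,\ldots,y_{k-1})\times E_{t,h}\Big\{\Lambda(t)^k\prod_{j=1}^kq_t(y_j)\Big\}.$$
The first factor contains the feedback and cannot involve the last mark. The second is symmetric in the marks. This determines the second factor up to a constant, as in Brook's (1964) lemma, and leads to (5) for large integers $z=k$. The unknown constants cancel on cross-multiplying, and a uniqueness theorem carries the identity to $z=0$. In the Gaussian case this last step needs a separate argument, since log-normal distributions are not determined by their moments.

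**Corollary 1.** *Suppose a model satisfying A1–A3 is equivalent to an ignorable model satisfying A1–A2. Then $\Lambda(t)$ and $(Q_s)_{s\ge t}$ are conditionally independent given $H_t$, for every $t\in(0,1)$.*

For data missing on a fixed grid, every nonignorable model has an ignorable counterpart with the same fit (Molenberghs et al., 2008). Corollary 1 shows that this is false for noisy readings of continuous curves.

The sensitivity model of Smith et al. (2024) gives a related comparison. Its intensity is a function of the history times $e^{-\alpha Y(t)}$, where $Y(t)$ is the value that would be recorded, and $\alpha$ is treated as unidentified. Suppose that the tilt acts instead on the underlying curve, so that $\Lambda=e^{-\alpha G}$. The covariance above, at $s=t$, is then $-\alpha\operatorname{var}\{G(t)\mid H_t\}$. Under our assumptions $\alpha$ is therefore identified unless $G$ is nonrandom.

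## 4 Identification of the feedback

If $\Lambda$ is independent of $Q$, then (4) factors into a function of $\Lambda$ and a function of $Q$. The observed intensity of a visit with mark $y$ is $f(t,h)E_{t,h}\{\Lambda(t)q_t(y)\}$, and it is unchanged by the substitution
$$\Lambda'\equiv1,\qquad f'(t,h)=f(t,h)\,E_{t,h}\Lambda(t).\tag{6}$$
This is Feller's ambiguity. The next two theorems show that latent dependence can remove it.

In a Gaussian model, put $U=\mathbf u^T\phi$ and
$$\Gamma_{uv}(t,s)=\operatorname{cov}\{U(t),G(s)\}=\phi(t)^T\Sigma_{uv}\psi(s).$$
Call the model *analytic* if $\phi$ and $\psi$ are real analytic on $[0,1]$.

**Theorem 2.** *Consider equivalent analytic Gaussian models satisfying A2.*

*(a) They have the same cross-covariance function $\Gamma_{uv}$.*

*(b) If $\Gamma_{uv}(\cdot,s)$ is nonconstant for some $s$, they have the same distribution of $(U,G)$, and $e^{\mu(t)}f(t,h)=e^{\mu'(t)}f'(t,h)$ almost everywhere.*

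*(c) If $\Gamma_{uv}\equiv0$, there is an equivalent analytic Gaussian model with $U\equiv0$.*

The functions $e^\mu$ and $f$ enter only through their product, so (b) identifies everything that can be identified. With the usual conventions on signs and distinct eigenvalues, this includes Gervini and Baur's components and their parameter of interest $\Sigma_{uv}$.

Suppose that $U\not\equiv0$ and the span of the $\phi_k$s contains no nonzero constant, as in their simulation model. Then the whole model is identified within this class *if and only if* $\Gamma_{uv}\not\equiv0$.

A similar conclusion holds without normality for *frailty models*, where $\Lambda(t)\equiv W$ and any baseline intensity is absorbed in $f$. These satisfy A3(ii) for every distribution of $W>0$.

**Theorem 3.** *Let two equivalent frailty models satisfy A1–A2, and suppose that $W$ and $Q$ are not independent in the first. Then, for some $\kappa>0$, $(W',Q')$ has the distribution of $(\kappa W,Q)$ and $f'=f/\kappa$ almost everywhere.*

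## 5 Estimation and asymptotics

For $B\ge1$, let $\mathcal P_B$ be the class of models with the following properties:

- $Q_t=N(G(t),\sigma^2)$ for a constant $\sigma\in[1/B,B]$;
- $\log\Lambda$ and $G$ are bounded by $B$ in absolute value and are $B$-Lipschitz;
- $|\log f|\le B$, and $\log f$ is $B$-Lipschitz in $(t,h)$ for the $\ell^1$ distance among histories with equally many points.

**Theorem 4.** *For each $t\in(0,1]$ there are estimators $\hat\nu_n$ and constants $c,C>0$ such that*
$$\sup_{\mathcal P_B}E|\hat\nu_n-EG(t)|\le C\exp(-c\sqrt{\log n}).$$

This rate beats every power of $1/\log n$, but it is slow. Whether recorded values trigger visits can be learned faster. Let $(T_j,Y_j)$ be a subject's visits, and let $\lambda_j$ be the intensity (2) just after $T_j$. Define
$$\gamma=E\sum_j\frac{\partial\lambda_j}{\partial Y_j}\Big/E\sum_j\lambda_j,$$
where the latent variables and the rest of the history are held fixed in the derivative. This is the average proportional effect of a recorded value on the immediate intensity. It is zero when $f$ ignores the marks, whatever the latent dependence.

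Let $\hat\theta_n$ be the average of $y_{ij}-y_{i,j+1}$ over all pairs with $t_{i,j+1}-t_{ij}\le n^{-1/3}$, and zero if there are none.

**Theorem 5.** *Uniformly over $\mathcal P_B$, $\hat\theta_n=\sigma^2\gamma+O_P(n^{-1/3})$. No estimator of $\sigma^2\gamma$ has a faster uniform rate.*

So if low values trigger visits, the first of two nearly simultaneous readings is lower on average than the second.

## 6 Examples of non-identification

*The noise and the product form are needed.* Let $G\equiv g\in\{-1,1\}$ with probabilities $\pi_g\in(1/4,3/4)$. Let the noise be absent, or uniform on $[-1/2,1/2]$. Put $\Lambda(t)=1/(4\pi_G-t)$, $f(t,\emptyset)=1$, and $f(t,h)=4\pi_{\operatorname{sign}y_1}-t$ for $h\ne\emptyset$.

The first visit time and the class have joint density $1/4$, and later visits occur at rate one. The distribution of the data is thus free of $\pi_1$, while $EG$ ranges over $(-1/2,1/2)$. With uniform noise, only the positivity of $q_t$ fails among A1–A3. With Normal noise, the intensity equal to $\Lambda(t)$ before the first visit and to one afterwards gives the same ambiguity. It is not of the form (2).

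*Identity (5) does not extend to the past.* Let $v\sim N(0,1)$, $G=v\psi$, $\log\Lambda=v\phi$ and $f\equiv1$, with Normal noise. Take $\psi$ and $\phi$ to be cubic B-splines supported in $[0,1/2]$ and $[1/2,1]$, respectively.

Substitution (6) gives an equivalent model, because $\Lambda$ is nonrandom before time $1/2$ and $Q_t$ is nonrandom afterwards. Late visits are informative about the early curve in the first model but not in the second. The cross-covariance is $\phi(t)\psi(s)$ in the first and zero in the second. Hence analyticity cannot simply be dropped from Theorem 2.

## 7 Discussion

Within the product model (2), an analyst need not choose between feedback and latent dependence, or specify either, in order to identify the response process. The substantive assumptions concern the measurements. Readings must be conditionally independent even when they are close in time, and close visits must be possible. Auction rules that tie each bid to the preceding one violate the first requirement, so an application to those data would have to model the rules.

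Several questions remain open. We do not know whether A3 can be removed; it does not cover general infinite-rank log-Gaussian intensities or Student's $t$ intensity scores. Theorem 2 does not settle identification of $f$ when $\Gamma_{uv}(t,s)$ is nonzero but free of $t$. The estimator in Theorem 4 is a theoretical construction, and we do not claim that its rate is optimal.

## Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line. Let $\hat q_s(a)=\int e^{iay}q_s(y)\,dy$. Let $\mathcal C_t$ be the set of finite products $\prod_j\hat q_{s_j}(a_j)$ with $t\le s_j<1$, including the empty product.

Fix $t>0$ and $h$. By A1 and A2,
$$L_t(h)\le(\bar q\Lambda^*)^m\exp(-c\min\Lambda).$$
Under A3(i) or (ii), it follows that $E_{t,h}\exp(\epsilon\Lambda^*)<\infty$ for some $\epsilon>0$. We call these models *light-tailed*. Under A3(iii), all moments of $\Lambda^*$ are finite. In every case, for bounded $\zeta$, the function
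$$M_\zeta(z)=E_{t,h}\{\zeta\Lambda(t)^z\}$$
is continuous for $\operatorname{Re}z\ge0$ and analytic for $\operatorname{Re}z>0$.

### A.1 Visits in rapid succession

**Lemma 1.** *Let two equivalent models satisfy A1–A3, and let $0<t<s\le1$. Let $\xi$ be a bounded function of $Q$ with $E_{s,h}\xi=E'_{s,h}\xi$ for almost every $h$. Then, for almost every history $h$ in $[0,t]$, there are constants $c_k>0$ such that*
$$E_{t,h}\Big\{\zeta\Lambda(t)^k\prod_{j=1}^k\hat q_t(a_j)\Big\}=c_k\,E'_{t,h}\Big\{\zeta\Lambda(t)^k\prod_{j=1}^k\hat q_t(a_j)\Big\}$$
*for all $k\ge1$, all $a\in\mathbb R^k$ and both $\zeta\in\{1,\xi\}$.*

*Proof.* By the tower property and equivalence, the hypothesis also holds at every time $t+1/n\le s$. Hence
$$F(\tilde h)\,E\{\zeta L_{t+1/n}(\tilde h)\}=F'(\tilde h)\,E'\{\zeta L'_{t+1/n}(\tilde h)\}\tag{7}$$
for almost every history $\tilde h$ in $[0,t+1/n]$.

By Fubini's theorem, for almost every $h$ and each $k$ and large $n$, we can choose times $t<\tau_{n1}<\cdots<\tau_{nk}<t+1/n$ with the following property. For almost every $y=(y_1,\ldots,y_k)$, identity (7) holds at the history $h_n(y)$ formed by appending the points $(\tau_{nj},y_j)$ to $h$. Put
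$$S_k(\zeta;y)=E_{t,h}\Big\{\zeta\Lambda(t)^k\prod_{j=1}^kq_t(y_j)\Big\}.$$
Continuity, A2 and the bound $L_{t+1/n}(h_n(y))\le L_t(h)(\bar q\Lambda^*)^k$ give, by dominated convergence,
$$E\{\zeta L_{t+1/n}(h_n(y))\}\to EL_t(h)\,S_k(\zeta;y).$$

Both $S_k(1;y)$ and $S'_k(1;y)$ are positive and finite. So (7) with $\zeta=1$ shows that $F'(h_n(y))/F(h_n(y))$ converges almost everywhere to a constant multiple of $S_k(1;y)/S'_k(1;y)$.

The former ratio does not involve $y_k$, and the latter is symmetric. Thus, for each $j$, the latter agrees almost everywhere with a function that does not involve $y_j$. On a product measure space this forces it to be almost everywhere a constant $c_k$.

Passing to the limit in (7) now gives $S_k(\zeta;\cdot)=c_kS'_k(\zeta;\cdot)$ almost everywhere, for both choices of $\zeta$. Take Fourier transforms in $y$. ∎

### A.2 Extrapolation from the integers

In this subsection $t>0$ and $h$ are fixed, and $z=x+iy$ with $x\ge0$.

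**Lemma 2.** *In a Gaussian model, for each $\zeta\in\mathcal C_t$,*
$$|M_\zeta(z)|\le e^{C(1+x)}\big\{1+(1+x)^{3x/2}e^{-\pi|y|/3}\big\}.$$

*Proof.* The bound is trivial if $\mathbf u=0$. Otherwise reparametrize so that $\mathbf u\in\mathbb R^p$ is nondegenerate. Integrating out $\mathbf v$ given $\mathbf u$ is a Gaussian integral. It shows that $M_\zeta(z)$ is a constant times
$$e^{z\mu(t)}\int_{\mathbb R^p}\exp\Big\{-u^TAu+b^Tu+z\,u^T\phi(t)-\int_0^te^{u^T\phi(s)}\omega(s)\,ds\Big\}du.$$
Here $A$ is real and positive definite, $b\in\mathbb C^p$, and $\omega(s)=e^{\mu(s)}f(s,h_{s-})$ is bounded away from zero and infinity.

Write $u=r\theta$ with $|\theta|=1$, and put $\ell(s)=\theta^T\phi(s)$ and $\bar\ell=\max_{s\le t}\ell(s)$. It suffices to bound, uniformly in $\theta$,
$$I=\int_0^\infty r^{p-1}\exp\Big\{-r^2\theta^TA\theta+r\,b^T\theta+zr\ell(t)-\int_0^te^{r\ell(s)}\omega(s)\,ds\Big\}dr.$$
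If $\ell(t)\le0$, then $|I|\le C$. So let $0<\ell(t)\le\bar\ell$. Suppose $y\ge0$; for $y<0$, use the reflected contour. Move the path of integration to
$$r=\rho+i\min\{\rho/2,\ \pi/(3\bar\ell)\},\qquad\rho\ge0.$$

On this path, and between it and the real axis, $\operatorname{Re}r^2\ge3\rho^2/4$. There we also have $\operatorname{Re}e^{r\ell(s)}\ge e^{\rho\ell(s)}/2$ when $\ell(s)\ge0$, and $|e^{r\ell(s)}|\le1$ otherwise. Since $\phi$ is Lipschitz, $\rho\ell(s)\ge\rho\bar\ell-1$ on a subinterval of $[0,t]$ of length at least $c/(1+\rho)$. Therefore
$$\operatorname{Re}\int_0^te^{r\ell(s)}\omega(s)\,ds\ge\frac{c\,e^{\rho\bar\ell}}{1+\rho}-C.$$
The integrand is entire and has Gaussian decay in this region, which justifies the change of path.

On the slanted part of the path, $|e^{zr\ell(t)}|\le e^{2\pi x/3}$. On the horizontal part,
$$|e^{zr\ell(t)}|=\exp\Big\{\frac{\ell(t)}{\bar\ell}\Big(x\rho\bar\ell-\frac{\pi y}3\Big)\Big\}\le1+e^{x\rho\bar\ell}e^{-\pi y/3}.$$
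The result now follows from the two inequalities
$$e^{x\rho\bar\ell}\exp\Big(-\frac{ce^{\rho\bar\ell}}{1+\rho}\Big)\le\Big\{\frac{(1+x)(1+\rho)}c\Big\}^x$$
and
$$\int_0^\infty(1+\rho)^{x+p}e^{-c\rho^2+C\rho}\,d\rho\le e^{C'(1+x)}(1+x)^{x/2}.\qquad∎$$

**Lemma 3.** *Let two models satisfy A1–A3, let $\zeta\in\mathcal C_t$, and put $D=M_\zeta M'_1-M_1M'_\zeta$. If $D(k)=0$ for all integers $k\ge k_0\ge1$, then $D\equiv0$.*

*Proof.* First suppose that both models are light-tailed. We use the argument of Hardy (1917). Draw $(\Lambda,\zeta)$ and $(\Lambda',\zeta')$ independently from the two conditional distributions, and set $V=\{\Lambda(t)\Lambda'(t)\}^{1/2}$. Then
$$D(z)=E\{(\zeta-\zeta')V^{2z}\}.$$
Since $2V\le\Lambda(t)+\Lambda'(t)$, the variable $V$ has an exponential moment. So $a\mapsto E\{(\zeta-\zeta')V^{2k_0}\cos(aV)\}$ is analytic in a strip about the real axis. Its Taylor coefficients at zero vanish, so it is identically zero. As $V>0$, uniqueness of the cosine transform gives $E(\zeta-\zeta'\mid V)=0$. Hence $D\equiv0$.

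Now suppose that at least one model is Gaussian. We adapt the proof of Carlson's theorem to a curved domain, using two classical facts (Koosis, 1988, ch. III). Let $\Phi$ be analytic on $\operatorname{Re}w>K$ and continuous up to the boundary.

- If $|\Phi(w)|\le Ce^{C|w|}$ and $\Phi$ is bounded on the boundary, then $\Phi(w)e^{-Aw}$ is bounded for some $A$.
- If $\Phi$ is bounded and not identically zero, then $\int\log|\Phi(K+i\eta)|\,(1+\eta^2)^{-1}d\eta>-\infty$.

A light-tailed model satisfies $|M_\zeta(z)|\le e^{C(1+x)}(1+x)^x$. Let $\Omega=\{x>k_0+1/2\}$ and $\tilde D(z)=D(z)/\sin\pi z$, which is analytic on $\Omega$. The light-tailed bound, Lemma 2 and the maximum principle near the integers give
$$\log|\tilde D(z)|\le C|z|\log|z|\quad\text{on }\Omega.$$

The map $w=z\log z$ is injective on the convex set $\Omega$, because its derivative has positive real part. It tends to infinity with $z$, and its real part is bounded above on $\partial\Omega$. For large $K$, the half-plane $\operatorname{Re}w\ge K$ therefore meets the image of $\Omega$ but not the boundary of that image, and so lies inside it. Define $\Phi(w)=\tilde D(z)$ on this half-plane. Then $\log|\Phi(w)|\le C|w|$.

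On the line $\operatorname{Re}w=K$ we have
$$x\log|z|=y\arg z+K\le\pi|y|/2+K.$$
As $w\to\infty$ along it, $x=o(|y|)$ and $|y|\sim|w|/\log|w|$. The logarithm of the modulus of a light-tailed transform is then at most $\{\pi/2+o(1)\}|y|$. By Lemma 2, that of a Gaussian transform is at most
$$\{3\pi/4-\pi/3+o(1)\}|y|=\{5\pi/12+o(1)\}|y|.$$
So $\log|D|\le\{11\pi/12+o(1)\}|y|$, while $\log|\sin\pi z|=\pi|y|+O(1)$. Consequently
$$\log|\Phi(w)|\le-c|w|/\log|w|$$
far out on the line.

By the first fact, $\Phi(w)e^{-Aw}$ is bounded. Since $\int^\infty d\eta/(\eta\log\eta)=\infty$, the second fact forces $\Phi\equiv0$. Hence $D\equiv0$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

We first prove (5) for all $t\in(0,1)$ and all $\zeta\in\mathcal C_t$. We use induction on the number $d$ of distinct times greater than $t$ that appear in $\zeta$.

Write $\zeta=\xi\prod_{j=1}^{k_0}\hat q_t(a_j)$, where $\xi$ collects the factors at later times. Since $\hat q_t(0)=1$, we may assume $k_0\ge1$. If $d=0$, then $\xi=1$ satisfies the hypothesis of Lemma 1. If $d\ge1$, let $s$ be the earliest time in $\xi$. Then $\xi\in\mathcal C_s$ has $d-1$ times greater than $s$, so the induction hypothesis at $z=0$ supplies the hypothesis of Lemma 1.

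For $k\ge k_0$, apply Lemma 1 with $a_j=0$ for $j>k_0$, and again with $a=0$. This gives
$$M_\zeta(k)=c_kM'_\zeta(k),\qquad M_1(k)=c_kM'_1(k).$$
Thus $D(k)=0$. Lemma 3 gives (5) for all $z\ge0$, completing the induction.

Next restrict to products with rational $a_j$ and with each $s_j$ rational or equal to $t$. This class is countable, so a single null set of histories suffices. It is closed under multiplication and conjugation. It generates the $\sigma$-field of $(Q_s)_{s\ge t}$, because $s\mapsto Q_s$ is continuous in total variation by A1 and Scheffé's lemma. The monotone class theorem extends (5) to all bounded measurable $\xi$.

Finally, take $z=0$ and integrate over the common distribution of $H_t$. Then $(Q_s)_{s\ge t}$ has the same distribution in both models. Letting $t\downarrow0$ proves Theorem 1.

If $\Lambda'\equiv1$, then (5) gives $E_{t,h}\{\Lambda(t)^z\xi\}=E_{t,h}\{\Lambda(t)^z\}\,E_{t,h}\xi$ for all $z\ge0$. Uniqueness of the Mellin transform proves Corollary 1. ∎

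### A.4 Proof of Theorem 2

Theorem 1 identifies $\sigma$ and the distribution of $G$. Identity (5) holds at $h=\emptyset$, which has positive probability, and it extends to integrable $\xi$.

Write $\Gamma(r,t)=\operatorname{cov}\{U(r),U(t)\}$. We repeatedly use the following fact: weighting a Gaussian law by the exponential of a linear functional shifts each variable by its covariance with that functional.

*(a)* We can write $\Gamma(r,t)=\alpha(r)^T\alpha(t)$ with $\alpha$ analytic. Either $\alpha\equiv0$, or $\alpha(r)=r^j\tilde\alpha(r)$ with $\tilde\alpha(0)\ne0$. So $\Gamma$ and $\Gamma'$ are nonnegative on $[0,t_0]^2$ for some $t_0>0$.

For $0<t<t_0$, $s\ge t$ and $\xi=G(s)$, the left side of (5) equals
$$\nu(s)+z\,\Gamma_{uv}(t,s)+\frac{E[\{G(s)-\nu(s)\}J_z]}{EJ_z},$$
where
$$J_z=\exp\Big\{-\int_0^te^{z\Gamma(r,t)}\Lambda(r)f(r,\emptyset)\,dr\Big\}.$$
Both sides of (5) are real analytic on $\mathbb R$, so they also agree for $z<0$. There $J_0\le J_z\le1$, so the last term is bounded. Dividing by $z\to-\infty$ gives $\Gamma_{uv}(t,s)=\Gamma'_{uv}(t,s)$. Analyticity extends this to $[0,1]^2$.

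*(b)* Choose $s\in(0,1)$ such that $b=\Gamma_{uv}(\cdot,s)$ is nonconstant. Replacing $G(s)$ by $-G(s)$ if necessary, we may assume that $b$ is positive and strictly monotone on some interval $(0,t_0]$ with $t_0<s$. For $0<t<t_0$, put
$$\omega(r)=f(r,\emptyset)\,e^{\mu(r)+\Gamma(r,r)/2},$$
$$\Psi_t(z,a)=E\exp\Big\{-\int_0^t\omega(r)\,e^{z\Gamma(r,t)+ab(r)+U(r)-\Gamma(r,r)/2}\,dr\Big\}.$$
Apply (5) with $\xi=e^{aG(s)}$ and cancel the Gaussian factors, which agree by Theorem 1 and (a). This gives
$$\Psi_t(z,a)/\Psi_t(z,0)=\Psi'_t(z,a)/\Psi'_t(z,0).$$
Both numerators tend to one as $a\to-\infty$. So the denominators agree, and $\Psi_t=\Psi'_t$. The first visit time has density $\omega(t)\Psi_t(1,0)$, so $\omega=\omega'$ almost everywhere on $(0,t_0)$.

To show that $\Delta=\Gamma-\Gamma'$ vanishes, we use the interpolation of Kahane (1985). Take $U$ and $U'$ independent, and let $U_\theta=\sqrt\theta\,U+\sqrt{1-\theta}\,U'$, with covariance $\Gamma_\theta$. Put
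$$V_\theta(r)=\omega(r)\,e^{\Gamma_\theta(r,t)+ab(r)+U_\theta(r)-\Gamma_\theta(r,r)/2},\qquad N_\theta=\exp\Big(-\int_0^tV_\theta\Big).$$
Gaussian integration by parts yields
$$\frac{d}{d\theta}EN_\theta=-\int_0^t\Delta(r,t)E\{V_\theta(r)N_\theta\}\,dr+\frac12\int_0^t\!\!\int_0^t\Delta(r,r')E\{V_\theta(r)V_\theta(r')N_\theta\}\,dr\,dr'.$$
The integral over $\theta\in[0,1]$ is $\Psi_t(1,a)-\Psi'_t(1,a)=0$. For $a\le0$, $N_\theta$ lies between its value at $a=0$ and one. Hence there are functions $\beta_a$, with $c\le\beta_a\le C$ uniformly in $a\le0$, such that
$$\Big|\int_0^t\Delta(r,t)\beta_a(r)e^{ab(r)}dr\Big|\le C\int_0^t\!\!\int_0^t|\Delta(r,r')|\,e^{ab(r)+ab(r')}\,dr\,dr'.\tag{8}$$
Suppose $\Delta\not\equiv0$, and let $a\to-\infty$.

If $b$ is increasing, use symmetry and analyticity to write $\Delta(r,r')=(rr')^j\delta(r,r')$ with $\delta(0,\cdot)\not\equiv0$. Choose $t$ with $\delta(0,t)\ne0$. The integral $I_a=\int_0^tr^je^{ab(r)}dr$ tends to zero, and its normalized integrand concentrates at $r=0$. The left side of (8) is eventually at least $cI_a$, while the right side is at most $CI_a^2$. This is a contradiction.

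If $b$ is decreasing, choose $t$ with $\Delta(\cdot,t)\not\equiv0$, and let $j\ge0$ be its order of vanishing at $r=t$. The left side of (8) is eventually at least $c|a|^{-j-1}e^{ab(t)}$, while the right side is at most $Ce^{2ab(t)}$. This is again a contradiction.

Thus $\Gamma=\Gamma'$, and $(U,G)$ has the same distribution in both models. Absorb $e^\mu$ into $f$ and $e^{\mu'}$ into $f'$. Along almost every history, the observed intensities
$$-\partial_t\log p_t=f\,E_{t,h}e^{U(t)}$$
agree for almost every $t$. Let $d(t)=|f-f'|(t,h_{t-})$. By (4), the two conditional expectations are bounded away from zero and differ by at most $C\int_0^td$, with $C$ depending on the history. So $d(t)\le C\int_0^td$, and Gronwall's inequality gives $d=0$ almost everywhere.

*(c)* Here $\Lambda$ and $Q$ are independent, so (6) applies. The new feedback satisfies A2, because the numerator and denominator of $E_{t,h}\Lambda(t)$ are bounded away from zero and infinity on the sets of histories in A2. ∎

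### A.5 Proof of Theorem 3

By continuity of $Q$, there are $s_0\in(0,1)$ and a bounded real function $\xi$ of $(Q_s)_{s\ge s_0}$ such that $E(\xi\mid W)$ is not constant. Write $f_t=f(t,\emptyset)$ and $A_t=\int_0^tf_s\,ds$. By (5), for $0<t<s_0$ the quantity
$$m_z(t)=E(\xi W^ze^{-A_tW})/E(W^ze^{-A_tW})$$
is the same in both models. For almost every $t$,
$$\partial_tm_z=-f_tR_z\,(m_{z+1}-m_z),\qquad R_z=E_{t,\emptyset}W^{z+1}/E_{t,\emptyset}W^z.$$

The analytic function $z\mapsto m_{z+1}-m_z$ is not identically zero. Otherwise $E\{(\xi-m_0)W^ke^{-A_tW}\}=0$ for all $k\ge0$, and uniqueness of the Laplace transform would make $E(\xi\mid W)$ constant. Hence $f_tR_z=f'_tR'_z$ for all $z\ge0$.

Put $\kappa_t=f_t/f'_t$. Multiplying over $z=0,\ldots,k-1$ and using (5) gives
$$E_{t,\emptyset}\{\zeta(\kappa_tW)^k\}=E'_{t,\emptyset}(\zeta W^k)$$
for all $k\ge0$ and all bounded functions $\zeta$ of $(Q_s)_{s\ge t}$. These conditional distributions have exponential moments, so the corresponding joint distributions agree. Let $t\downarrow0$ along a sequence with $\kappa_t\to\kappa\in(0,\infty)$, which exists by A2. This shows that $(W',Q')$ has the distribution of $(\kappa W,Q)$.

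Rescale so that $\kappa=1$. For a history $h$ with last visit $t_m$, let $A_t(h)=\int_0^tf(s,h_{s-})\,ds$. The conditional probability of no visit in $(t_m,t]$ is $\Xi_h(A_t(h))/\Xi_h(A_{t_m}(h))$, where
$$\Xi_h(A)=E\Big\{W^me^{-AW}\prod_jq_{t_j}(y_j)\Big\}.$$
This function is strictly decreasing and common to both models. Induction on $m$, starting from $A_0=0$, gives $A_t(h)=A'_t(h)$. Hence $f=f'$ almost everywhere. ∎

### A.6 Proof of Theorem 4

Constants depend only on $B$ and $t$. For an integer $K\ge1$, let $\epsilon=4^{-K}$ and $R=R_0\sqrt K$. Choose $R_0>B$ so large that, for all $K$,
$$2K\exp\{-(R-B)^2/(2B^2)\}\le\epsilon^2.$$
Let $\mathcal H_K$ be the set of histories in $[0,t]$ with at most $2K$ points and marks in $[-R,R]$. Extend $f$ and $p_t$ by continuity to tied times.

Inspection of (4) shows that $\log p_t\ge-CK^2$ on $\mathcal H_K$. It also shows that, for each number of points, $\log p_t$ is $CK^2$-Lipschitz in the maximum norm. Both bounds hold for fixed latent variables and are preserved by averaging.

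*Stability.* We claim that if two models in $\mathcal P_B$ satisfy $|\log p_t-\log p'_t|\le\epsilon$ on $\mathcal H_K$, then
$$|EG(t)-E'G(t)|\le Ce^{-cK}.\tag{9}$$
Take $h\in\mathcal H_K$ with at most $K$ points, and append $k$ points at time $t$, where $1\le k\le K$. In the notation of Lemma 1, changing $y_k$ within $[-R,R]$ changes $\log\{S_k(1;y)/S'_k(1;y)\}$ by at most $2\epsilon$. By symmetry, its oscillation on $[-R,R]^k$ is at most $2K\epsilon$.

Normalize $S_k(1;\cdot)$ and $S'_k(1;\cdot)$ to probability densities. Their means of $y_1$, conditional on the cube, differ by at most $CRK\epsilon$. The complement of the cube has probability at most $\epsilon^2$, so by Cauchy–Schwarz the conditioning changes each mean by at most $C\epsilon$. The unconditional means are the two sides of (5) with $z=k$ and $\xi=G(t)$. They therefore differ by at most $CK^{3/2}\epsilon$.

Draw the latent variables independently from the two conditional distributions, and let $V=e^{-2B}\Lambda(t)\Lambda'(t)\in[e^{-4B},1]$. We have shown that
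$$|E[V^k\{G(t)-G'(t)\}]|\le CK^{3/2}\epsilon,\qquad1\le k\le K.$$
Expanding $(1-V)^K$ gives
$$|E_{t,h}G(t)-E'_{t,h}G(t)|\le2B(1-e^{-4B})^K+C\,2^KK^{3/2}\epsilon\le Ce^{-cK}.$$

The number of visits is stochastically bounded by a Poisson variable with mean $e^{2B}$. So the histories excluded above have probability at most $Ce^{-K}$ in each model. On the others, $p_t/p'_t=1+O(\epsilon)$. Integrating over $h$ proves (9).

*The estimator.* Divide each of $[0,t]$ and $[-R,R]$ into $\lceil C_18^K\rceil$ equal intervals. Partition $\mathcal H_K$ into cells according to the number of points and the interval containing each coordinate. For $C_1$ large, $\log p_t$ oscillates by at most $\epsilon/4$ on each cell. Each cell has volume, and hence probability, at least $e^{-CK^2}$. In particular there are at most $e^{CK^2}$ cells.

Say that a model *fits* if all its log cell probabilities are within $\epsilon/4$ of the log empirical frequencies. Let $\hat\nu_n$ be the mean at $t$ of any fitting model in $\mathcal P_B$, or zero if there is none. By Chebyshev's inequality and a union bound, the true model fails to fit with probability at most $e^{C_2K^2}/n$.

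Take $K=\lfloor\{\log n/(2C_2)\}^{1/2}\rfloor$ for large $n$, so that this probability is at most $n^{-1/2}$. Any two fitting models satisfy the hypothesis of (9), and the theorem follows. ∎

### A.7 Proof of Theorem 5

Let $\delta=n^{-1/3}$ and $\eta_j=Y_j-G(T_j)$. Let $I_j$ indicate that visit $j+1$ occurs within $\delta$ of visit $j$. For one subject, put $N=\sum_jI_j$ and $S=\sum_j(Y_j-Y_{j+1})I_j$.

Given the latent variables and $H_{T_j}$, the next visit has density $\lambda_j\{1+O(\delta)\}$ on $(T_j,T_j+\delta]\cap[0,1]$. Its mark has mean $G(T_j)+O(\delta)$. The expected number of visits after $1-\delta$ is $O(\delta)$. Hence
$$EN=\delta\,E\sum_j\lambda_j+O(\delta^2),\qquad ES=\delta\,E\sum_j\lambda_j\eta_j+O(\delta^2).$$
Given the latent variables, $T_j$ and the earlier history, $\eta_j$ is $N(0,\sigma^2)$. Gaussian integration by parts gives
$$E\sum_j\lambda_j\eta_j=\sigma^2\gamma\,E\sum_j\lambda_j,$$
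and $E\sum_j\lambda_j\ge c$.

If $m$ is the total number of visits, then $S^2\le m\sum_j(Y_j-Y_{j+1})^2I_j$. The conditional mean of $m$ after visit $j+1$ is at most $j+C$. Thus
$$ES^2\le C\delta\sum_j(j+C)P(m\ge j)\le C\delta,$$
and likewise $EN^2\le C\delta$. Chebyshev's inequality gives
$$\hat\theta_n-\sigma^2\gamma=O_P\{\delta+(n\delta)^{-1/2}\}=O_P(n^{-1/3}).$$

For the lower bound, take $\Lambda\equiv1$, $G\equiv0$ and $\sigma=1$. Compare $f_0\equiv1$ with the feedback given by $f_1(t,\emptyset)=1$ and
$$\log f_1(t,h)=(\delta-t+t_m)_+\tanh y_m.$$
Both models belong to $\mathcal P_B$, and their values of $\gamma$ differ by at least $c\delta$. The Kullback–Leibler divergence for $n$ subjects is
$$nE_0\int_0^1(f_1-1-\log f_1)\,dt\le Cn\delta^3=C.$$
By the two-point method (Tsybakov, 2009, Theorem 2.2), every estimator errs by at least $c\delta/2$, with probability bounded away from zero, under one of the two models. ∎
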